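# Learning Global Geometry from Vectors and from Scalars: An Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A network for 3D molecular structure can hold geometry as invariant scalars, measured in local frames, or as vectors in one coordinate system shared by the whole molecule. When introducing geometric vector perceptrons (GVPs), Jing et al. postulated that vectors make global geometry easier to learn. We prove this for a family of random chains with $N$ residues, where the label is any function of the distances between a few well-separated residues. A GVP that pools vectors learns each such label in time independent of $N$. A bounded-depth graph network that pools scalars needs training time, size or precision $\exp(\Omega(\sqrt N))$ to improve on a constant prediction, although scalar networks of polynomial size can represent the labels. The bound allows arbitrary local features and weight sharing. It holds for noisy gradient descent on the sigmoid loss, and for Langevin training on the squared and logistic losses when the initial output is small. The proof shows that a Gaussian layer of any width can be simulated by three players who exchange only six numbers.

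## 1 Introduction

The shape of a macromolecule can be described by how each residue sits relative to its neighbors. Such a description consists of rotation-invariant scalars, and it is the input to many graph neural networks (GNNs) for proteins (Ingraham et al., 2019; Baldassarre et al., 2021). It need not lose information, because composing relative orientations along the chain recovers the structure. Yet Jing et al. (2021a) found that networks built from GVPs, which keep directions as Euclidean vectors, perform better.

What do vectors supply, if not information? Jing et al. offered a hypothesis about *learning*. Vectors from different residues share a coordinate system, so a network can combine them by addition. A scalar network must discover how to translate between frames. They postulated that global geometric properties are therefore more accessible with vectors, and tested this on synthetic tasks. Their theorem, like most later theory of these networks, concerns only what can be represented.

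Here we prove an exponential separation in learning. The simplest instance asks whether the end-to-end distance of a chain exceeds its median. A vector network learns this in a constant number of steps. For a scalar network the loss stays at chance for exponentially long. Its encoder and prediction head may be very wide, pretrained or designed by hand. Apart from locality and a growth condition, we assume only that pooled features pass through a randomly initialized dense layer.

The usual methods do not give this result. The target is one fixed function, so there is no large class to which a statistical query bound could apply. Weights are shared between residues, so training lacks the symmetries used to prove hardness for dense networks. The pooled vector may be long enough to hold the whole input, so there is no information bottleneck.

We show that a bottleneck appears after averaging over the weights. The joint response of a Gaussian layer to two inputs depends only on their $2\times2$ Gram matrix. For pooled local features, this matrix is cheap to compute in a three-player communication game, while composing rotations is expensive in the same game. It follows that the loss carries almost no signal about the labels outside an exponentially small part of weight space. We then show that training does not find that part.

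## 2 Related Work

Three lines of work bear on the result.

**Expressive power.** Joshi et al. (2023) and Sverdlov & Dym (2025) identify graphs on which equivariant messages distinguish more structures than restricted invariant ones. Sverdlov & Dym also show that four equivariant steps followed by pooling of *invariants* identify generic connected structures in 3D. On generically globally rigid graphs, distances alone suffice. Dym et al. (2026) prove that vector messages on the complete graph distinguish all point clouds. These results suggest that little is lost by pooling local invariants. We show that efficient learning can be lost.

**Hardness of gradient descent.** Kiani et al. (2024) prove statistical query bounds for classes of symmetric functions. Such bounds apply to all architectures alike. Malach & Shalev-Shwartz (2021) and Abbe & Boix-Adserà (2022) obtain architecture-specific bounds from the symmetries of training a dense network. The latter's criterion requires a large group that preserves both the algorithm and the data distribution, which we do not assume.

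Closest to our setting, Shoshani & Shamir (2025) and Abbe et al. (2025) treat fixed parities on dense networks by bounding the gradient at Gaussian weights. Like them, we compare training with a process that ignores the labels, an idea of Abbe & Sandon (2020). Our Langevin argument also uses a comparison with the prior, similar to that of Harel et al. (2025).

**Communication complexity.** Loukas (2020) uses communication to bound the expressive power of GNNs. Those bounds disappear at large width. We use the lower bound of Babai et al. (1992), the commutators of Barrington (1989) and the randomization of Kilian (1988), a combination applied to group products by Miles & Viola (2013). Dividing a sum among the players follows Håstad & Goldmann (1991). The new step is the simulation of randomly weighted networks, which makes these tools apply to learning at large width.

## 3 Methods

### 3.1 Representations of Chains

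Our structures are chains wound outward like a ball of yarn. Let $v=(v_0,\dots,v_n)$ be independent uniform unit vectors in $\mathbb R^3$. The chain has unit bonds and visits the waypoints
$$X_i=(n+i)\,v_i,\qquad 0\le i\le n .$$
Its $i$th *turn* leads from $X_{i-1}$ to $X_i$ along two quarter circles, which meet in the direction $v_{i-1}\times v_i$. Each quarter circle is realized by a fixed planar polygon of $O(n)$ unit bonds that stays within distance one of the sphere of radius $n+i$. The number of residues is therefore a fixed $N=\Theta(n^2)$, and turn $i$ is a rotation-equivariant function of $(v_{i-1},v_i)$.

Fix an integer $q\ge1$ and let $n$ be a multiple of $q$. The waypoints with indices $i_j=jn/q$, $0\le j\le q$, are the *landmarks*. They divide the chain into $q$ *segments*.

As in Jing et al. (2021a), each residue receives messages from its $k$ nearest neighbors in space. Ties are broken by index. These neighbors lie within distance $k$, and hence within $k+2$ turns. After $L$ propagation steps, an invariant node embedding is thus a rotation-invariant function of $O(Lk)$ consecutive vectors $v_i$. This is the only property of the graph that we use.

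### 3.2 Network Architectures

**Scalar networks.** A *scalar network* with window $w$ and $R$ poolings is a function of the following form.

> **Algorithm 1: Scalar network**
>
> **Input:** $v$, and parameters $\theta=(\vartheta,W_1,\dots,W_R)$.
>
> **For** $r=1,\dots,R$:
>
> $\qquad p_r\leftarrow\sum_{i=0}^{n-w}\phi_{r,i}(\vartheta;\,z_1,\dots,z_{r-1};\,v_i,\dots,v_{i+w})$
>
> $\qquad z_r\leftarrow W_r\,p_r$
>
> **Return** $f_\theta(v)=\psi(\vartheta;\,z_1,\dots,z_R)\in\mathbb R$.

The vectors $p_r,z_r$ may have any dimension. Each $\phi_{r,i}$ is invariant under a common rotation of $v_i,\dots,v_{i+w}$. Reflection invariance is not required.

This covers $L$ steps of message passing, with $w=O(Lk)$, followed by mean pooling and a dense network. The features may include distances, dihedral angles, relative orientations, structure tokens and residue indices. Taking $R>1$ allows a global state that is broadcast back to the nodes.

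We need one quantitative condition. Write $\Lambda(x)=(S+\|x\|)^D$, where $S\ge2$ and $D\ge1$. The network has *size $S$ and degree $D$* if $\theta$ has at most $S$ entries and, for all $v$:

- each $\phi_{r,i}$ and $\psi$ is $\Lambda(\vartheta)$-Lipschitz in $z$ and has norm at most $\Lambda(\vartheta)$ at $z=0$;
- $f_\theta(v)$ is $C^2$ in $\theta$, and its value, gradient and Hessian have norm at most $\Lambda(\theta)$.

Consider networks built from dense layers, residual connections, regularized layer normalization, sum or mean aggregation, and activations such as tanh, softplus or GELU. With polynomially bounded input features, these have $D$ proportional to their depth.

**The vector network.** Give each residue its forward unit vector, pointing to the next residue. This is one of the input features of Jing et al. Sum these vectors over segment $j$ and divide by $n$ to obtain row $j$ of a matrix $\mathbf V\in\mathbb R^{q\times3}$. The output is a GVP followed by a linear map:
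$$f_\theta=\mathbf w^\top\tanh\big(\mathbf W_m\|\mathbf W_h\mathbf V\|+\mathbf b\big). \tag{1}$$
Norms are taken row-wise and regularized as $(\|\cdot\|^2+10^{-8})^{1/2}$. For $q=1$ this is plain pooling of one vector channel. For $q>1$, sorting by segment is a fixed vector gate (Jing et al., 2021b). It uses only the residue index, which scalar networks also receive.

## 4 Tasks and Training

**Labels.** A *global label* is a measurable function $y$ of the rescaled landmark distances $\|X_{i_j}-X_{i_l}\|/n$, with values in $[-1,1]$ and mean zero. The joint law of these distances does not depend on $n$. For $q=1$, an example is
$$y=\operatorname{sign}\big(\sqrt5\,n-\|X_n-X_0\|\big)=\operatorname{sign}(v_0\cdot v_n).$$
For $q=2$, the centered and rescaled perimeter of the landmark triangle is an analogue of the "Perimeter" task of Jing et al.

**Losses.** We consider three losses, each of the form
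$$\ell(f,y)=\ell(0,y)+\alpha(f)-y\,g(f),\qquad 0\le\alpha(f)\le f^2. \tag{2}$$

| Loss | Labels | $\ell(f,y)$ | $\alpha(f)$ | $g(f)$ |
|---|---|---|---|---|
| Squared | $[-1,1]$ | $(f-y)^2$ | $f^2$ | $2f$ |
| Logistic | $\pm1$ | $\log(1+e^{-yf})$ | $\log\cosh(f/2)$ | $f/2$ |
| Sigmoid | $\pm1$ | $1/(1+e^{yf})$ | $0$ | $\tfrac12\tanh(f/2)$ |

The sigmoid loss is the error probability of a prediction sampled from the logit $f$. Let $\mathcal L(\theta)=\mathbb E_v\,\ell(f_\theta(v),y)$, and let $\mathcal L_\emptyset=\mathbb E\,\ell(0,y)$ be the loss of the best constant prediction.

**Training.** Let $\gamma$ be the standard Gaussian measure on parameters. Other initial scales can be absorbed into $\phi$ and $\psi$. *Noisy gradient descent* starts from $\theta_0\sim\gamma$ and iterates
$$\theta_{t+1}=\theta_t-\eta_t\big(\nabla\mathcal L(\theta_t)+\lambda\theta_t+\tau\xi_t\big), \tag{GD}$$
with independent $\xi_t\sim\gamma$. The step sizes follow any fixed schedule with $0\le\eta_t\lambda\le1$. They may differ between parameters, provided that the entries of each $W_r$ share one step size. The noise level $\tau$ models the precision of the gradient.

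*Langevin training* at inverse temperature $\beta$ is the continuous-time version
$$d\theta_t=-\big(\theta_t+\beta\nabla\mathcal L(\theta_t)\big)\,dt+\sqrt2\,dB_t. \tag{LD}$$
Both procedures train all parameters.

## 5 Results

**Vector features.** Summing bond vectors removes the length of the chain from the problem.

**Theorem 1.** *Fix a global label, an applicable loss and $\varepsilon>0$. For each of (GD) and (LD) there are widths, hyperparameters and a time $T$, all independent of $n$, such that the vector network (1), initialized from $\gamma$, satisfies $\mathcal L(\theta_T)<\varepsilon$ with probability at least $1-\varepsilon$.*

**Scalar features.** Scalar networks have enough capacity for the same tasks.

**Proposition 2.** *Fix a global label, an applicable loss and $\varepsilon>0$. There is a scalar network with $w=2$, $R=1$, size $n^{O(1)}$ and degree $O(\log n)$, whose head is a dense tanh network, that has loss below $\varepsilon$ at some $\theta$ of norm $n^{O(1)}$.*

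Both statements are proved in Appendix C. Our main results say that such parameters cannot be found. Given a bound $K\ge\max(n,S,D,R)$, put
$$\rho=K^{CDR^2}\exp\Big(-\frac{c\,n}{wR}\Big), \tag{3}$$
where $C,c>0$ are constants depending only on $q$.

**Theorem 3.** *Let $f$ be a scalar network, $y$ a global label, and $\Gamma(\theta)=\mathbb E_v[y\,f_\theta(v)]$. Suppose the entries of $\theta$ are independent centered Gaussians with standard deviations in $[1/K,K]$, constant on each $W_r$. Then*
$$\mathbb E\,\Gamma(\theta)^2\le\rho\qquad\text{and}\qquad\mathbb E\,\|\nabla\Gamma(\theta)\|^2\le\rho .$$

**Theorem 4.** *Let $f$ be a scalar network and $y$ a global label, and let $T\le K$.*

*(a) Train by (GD) on the sigmoid loss, with $\lambda$ and all step sizes in $[0,K]$ and $\tau\in[1/K,K]$. Then*
$$\Pr\big[\mathcal L(\theta_T)<\mathcal L_\emptyset-\rho\big]\le\rho .$$

*(b) Train by (LD) on any of the three losses, with $0<\beta\le K$, from an initial law whose density with respect to $\gamma$ is at most $K$. Then*
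$$\Pr\big[\mathcal L(\theta_T)<\mathcal L_\emptyset-\rho\big]\le\rho+\delta,\qquad \delta=\Pr\big[\beta\,\mathbb E_v f_{\theta_0}(v)^2>\log K\big].$$

The proofs are in Appendices A and B.

**Size of the separation.** For a GNN we have $w=O(Lk)$. If $L,k,R,D$ are fixed, then $\rho=e^{-\Omega(n)}$ even for $K=e^{c'n}$, with $c'>0$ small enough. Learning therefore requires time, size, precision or another hyperparameter to be as large as
$$\exp(\Omega(n))=\exp(\Omega(\sqrt N)).$$
The bound remains $\exp(n^{\Omega(1)})$ when $L,k,R,D\le n^{1/7}$. In particular, it applies to the network of Proposition 2.

By Markov's inequality, $\delta\le\beta\,\mathbb E f_{\theta_0}^2/\log K$. For constant $\beta$, as in Theorem 1, this tends to zero whenever the initial output has bounded mean square. For larger $\beta$, multiply such an output by a trainable gain initialized from $\mathcal N(0,1/\beta)$. The initial density is then at most $\sqrt\beta$, and $\delta=O(1/\log K)$. So part (b) covers exponentially low temperatures as well.

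The proofs of Theorems 3 and 4 use only that $y$ is a bounded, centered, rotation-invariant function of $v_{i_0},\dots,v_{i_q}$. They therefore also apply to a freely jointed chain with bond vectors $v_i$, features that are local in sequence, and labels that depend on angles between distant bonds. There the bound is exponential in the number of residues.

**Scope.** The lower bound does not cover global attention, edges that span the structure, or message passing deep enough to cross a segment. It uses population gradients with Gaussian noise. For the squared and logistic losses it does not cover large discrete steps. The constants in Theorem 1 are not explicit.

## 6 Conclusion

On these chains, the postulate of Jing et al. holds with an exponential gap. Every global label is learned in constant time from vectors, and scalar networks learn none of them in subexponential time under the training procedures above. Both kinds of network may share weights across residues, and both can represent the labels.

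The result also shows where the advantage arises. A shallow GVP-GNN that reduces its vectors to scalars *before* pooling, as the quality assessment model of Jing et al. does, is itself an instance of Algorithm 1. The benefit of the shared coordinate system requires carrying vectors across the structure, for example through the readout. Whether very deep scalar message passing or global attention can learn to replace it remains open.

## A Correlation of Scalar Networks with Global Labels

In Appendices A and B, implied constants depend only on $q$. Call a quantity *negligible* if it is bounded by (3) for some $C,c>0$. Negligible quantities are closed under sums of $O(1)$ terms, fixed positive powers, and multiplication by $K^{O(DR^2)}$.

### A.1 Three-Player Protocols

Let $x_1,x_2,x_3\in\{0,1\}^m$ be independent and uniform. Player $a$ sees the two strings other than $x_a$. In a deterministic protocol, the players make public announcements in a fixed order, each based on what the speaker sees and on earlier announcements. The output is a function of the transcript. Define
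$$\mathrm{GIP}(x)=\sum_{l=1}^m x_{1l}x_{2l}x_{3l}\bmod 2 .$$
The following bound is essentially that of Babai et al. (1992).

**Lemma 5.** *If a protocol has at most $M$ transcripts and its output satisfies $|Y|\le H$, then*
$$\big|\mathbb E\,(-1)^{\mathrm{GIP}(x)}Y\big|\le MH\cos^m(\pi/8).$$

*Proof.* A transcript occurs exactly when each player's announcements are consistent with it. Its indicator is therefore a product $u_1u_2u_3$ of $\{0,1\}$-valued functions, where $u_a$ does not depend on $x_a$. Put $d=\mathbb E(-1)^{\mathrm{GIP}}u_1u_2u_3$. By Cauchy–Schwarz,
$$d^2\le\mathbb E_{x_1,x_2}\big(\mathbb E_{x_3}(-1)^{\mathrm{GIP}}u_1u_2\big)^2=\mathbb E_{x_3,x_3'}\,\mathbb E_{x_1,x_2}(-1)^{\sum_l x_{1l}x_{2l}(x_{3l}+x'_{3l})}\,U_1(x_2)\,U_2(x_1),$$
where $U_1,U_2$ take values in $\{0,1\}$ and also depend on $x_3,x_3'$.

If $x_3$ and $x_3'$ differ in $s$ places, the sign matrix indexed by $(x_1,x_2)$ is a Hadamard matrix of order $2^s$ tensored with an all-ones matrix. Its operator norm is $2^{m-s/2}$, so the inner expectation is at most $2^{-s/2}$. Hence
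$$d^2\le\Big(\frac{1+2^{-1/2}}2\Big)^m=\cos^{2m}(\pi/8).$$
Summing over transcripts gives the claim. ∎

### A.2 Hiding a Rotation in the Chain

Write $\bar v=(v_{i_0},\dots,v_{i_q})$. For a rotation $Q$ and $1\le j\le q$, let $J_{j,Q}$ be the map that applies $Q$ to entries $j,\dots,q$ of $\bar v$ and fixes the others. A *half-turn* is a rotation by $\pi$.

**Lemma 6.** *Fix $j$ and a half-turn $h$, and let $m=\lfloor n/(10qw)\rfloor$. Let $u=(u_0,\dots,u_n)$ be independent uniform unit vectors. There is a map $(x,u)\mapsto v$ such that:*

1. *for each $x$, the vectors $v_0,\dots,v_n$ are independent and uniform;*
2. *$\bar v=\bar u$ if $\mathrm{GIP}(x)=0$, and $\bar v=J_{j,h}\bar u$ otherwise;*
3. *for each $i$ there is a bit of $x$ which, together with $u$, determines $(v_i,\dots,v_{i+w})$ up to a common rotation.*

*If $m=0$, no bit is needed in property 3.*

*Proof.* Choose an orthonormal basis $e_1,e_2,e_3$ in which $h$ has axis $e_2$. Let $h_a$ be the half-turn about $e_a$, and let $\kappa$ be the rotation $e_a\mapsto e_{a+1}$, with indices modulo 3. With the convention $[A,B]=ABA^{-1}B^{-1}$, we have $[h_a,\kappa]=h_ah_{a+1}=h_{a+2}$. Thus $[[h_1,\kappa],\kappa]=h_2=h$.

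For each $l$, put $A=h_1^{x_{1l}}$, $B=\kappa^{x_{2l}}$ and $E=\kappa^{x_{3l}}$. A commutator with the identity is the identity, so
$$A\,B\,A^{-1}B^{-1}\,E\,B\,A\,B^{-1}A^{-1}E^{-1}=[[A,B],E]=h^{x_{1l}x_{2l}x_{3l}} .$$
Concatenating these $m$ words gives rotations $Q_1,\dots,Q_{10m}$. Each depends on one bit, and their product is $h^{\mathrm{GIP}(x)}$.

Place $Q_s$ at position $i_{j-1}+sw$, which is at most $i_j$. Let $P_i$ be the product, from left to right, of the rotations at positions up to $i$. Set $v_i=P_iu_i$.

For fixed $x$ the $P_i$ are fixed rotations, which gives property 1. We have $P_i=I$ for $i\le i_{j-1}$ and $P_i=h^{\mathrm{GIP}(x)}$ for $i\ge i_j$, which gives property 2. At most one $Q_s$ lies at the positions $i+1,\dots,i+w$. Applying $P_i^{-1}$ to the window removes all the others, which gives property 3. ∎

### A.3 Proof of Theorem 3

We first treat labels that change sign under a half-turn. For these, the mean squared correlation is nearly the correlation of a short protocol with $\mathrm{GIP}$. We then decompose a general label into such pieces.

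**Step 1: Two copies.** Let $\chi(\bar v)$ satisfy $|\chi|\le1$ and $\chi\circ J_{j,h}=-\chi$ for some $j$ and some half-turn $h$. Generate $v$ by Lemma 6 from a uniform $x$, and let $v'$ be an independent sample. With $\Gamma_\chi(\theta)=\mathbb E_v[\chi(\bar v)f_\theta(v)]$, properties 1 and 2 give
$$\mathbb E\,\Gamma_\chi(\theta)^2=\mathbb E\Big[(-1)^{\mathrm{GIP}(x)}\,\chi(\bar u)\,\chi(\bar v')\,f_\theta(v)f_\theta(v')\Big]. \tag{4}$$

**Step 2: The protocol.** Put $\epsilon=\cos(\pi/8)^{m/(12R+1)}$, and let $H=K^{C_0DR}$ for a sufficiently large constant $C_0$. Let $\sigma_r$ be the standard deviation of the entries of $W_r$. The players share $u$, $v'$, $\vartheta$ and independent standard Gaussian matrices $\Xi_r$, each with two columns and as many rows as $W_r$. They do not use the matrices $W_r$.

At the start of round $r$, all players know vectors $\tilde z_{<r}$ and $\tilde z'_{<r}$. Define
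$$a_i=\phi_{r,i}(\vartheta;\tilde z_{<r};v_i,\dots,v_{i+w}),\qquad p=\sum_i a_i ,$$
and define $p'$ in the same way from $\tilde z'_{<r}$ and $v'$. Everyone knows $p'$. Let $\Sigma$ be the Gram matrix of $(p,p')$. Its unknown entries are
$$\|p\|^2=\sum_{i,i'}\langle a_i,a_{i'}\rangle,\qquad\langle p,p'\rangle=\sum_i\langle a_i,p'\rangle .$$

By property 3 and rotation invariance, each term depends on at most two bits of $x$, given the public information. Some player sees both bits, and we assign the term to such a player. Each player announces their share of the two sums, rounded to the nearest multiple of $\epsilon^2/6$. If a share exceeds $H$ in absolute value, the player aborts and the output is $0$.

The announcements determine a symmetric matrix $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_{\rm op}\le\epsilon^2/2$. Set $\tilde\Sigma=\hat\Sigma+\tfrac12\epsilon^2I$, so that
$$0\preceq\tilde\Sigma-\Sigma\preceq\epsilon^2I .$$
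The players take $\tilde z_r,\tilde z_r'$ to be the columns of $\sigma_r\Xi_r\tilde\Sigma^{1/2}$. After $R$ rounds they output
$$Y=\psi(\vartheta;\tilde z)\,\psi(\vartheta;\tilde z'),$$
replaced by $0$ if its absolute value exceeds $H$.

There are at most $6R$ announcements, each with at most $15H/\epsilon^2$ values. Conditioning on the shared variables and applying Lemma 5 gives
$$\big|\mathbb E\big[(-1)^{\mathrm{GIP}(x)}\chi(\bar u)\chi(\bar v')\,Y\big]\big|\le H\Big(\frac{15H}{\epsilon^2}\Big)^{6R}\epsilon^{12R+1}=K^{O(DR^2)}\epsilon . \tag{5}$$

**Step 3: Coupling with the network.** Given the inputs, $\vartheta$ and the earlier rounds, the rows of the matrix $(\tilde z_r,\tilde z_r')$ are independent with law $\mathcal N(0,\sigma_r^2\tilde\Sigma)$. The same is true of
$$W_r\,(p,p')+\sigma_r\,\Xi_r'\,(\tilde\Sigma-\Sigma)^{1/2}, \tag{6}$$
where $\Xi_r'$ is a fresh standard Gaussian matrix. Indeed, $W_r$ is independent of the conditioning, and the rows of $W_r(p,p')$ have covariance $\sigma_r^2\Sigma$. Using (6) in every round therefore preserves the joint law of $(x,u,v',Y)$. In this form, the protocol runs the true network with a small perturbation of each $z_r$.

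The standardized entries of $\theta$ and the entries of all the $\Xi'_r$ form a standard Gaussian vector of dimension at most $3S$. Let $\mathcal E$ be the event that its norm is at most $\sqrt{3S}+2\sqrt n$. Gaussian concentration gives $\Pr[\mathcal E^c]\le e^{-2n}$. On $\mathcal E$ we have $\Lambda(\theta)\le K^{O(D)}$. As long as no player has aborted, the growth conditions give
$$\|\tilde z_r\|\le K^{O(D)}\big(1+\|\tilde z_{<r}\|\big),\qquad \|\tilde z_r-z_r\|\le K^{O(D)}\big(\epsilon+\|\tilde z_{<r}-z_{<r}\|\big),$$
and likewise for the primed vectors.

By induction, all shares and the final product are at most $K^{O(DR)}$, with a constant that does not depend on $C_0$. For large $C_0$, no abort or replacement occurs on $\mathcal E$, and there
$$|Y-f_\theta(v)f_\theta(v')|\le K^{O(DR)}\epsilon .$$

For a standard Gaussian $\xi\in\mathbb R^S$ and even $s$, we have $\mathbb E\|\xi\|^s\le(S+s)^{s/2}$. Hence $\mathbb E\,\Lambda(\theta)^4\le K^{O(D)}$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $K^{O(DR)}e^{-n}$ to $\mathbb E|Y-f_\theta(v)f_\theta(v')|$. Combining this with (4) and (5),
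$$\mathbb E\,\Gamma_\chi(\theta)^2\le K^{O(DR^2)}\big(\epsilon+e^{-n}\big). \tag{7}$$
Since $m\ge n/(10qw)-1$, this is negligible, uniformly in $\chi$, $j$ and $h$.

**Step 4: General labels.** The label $y$ is a rotation-invariant function of $\bar v$. Let $Q_1,\dots,Q_q$ be independent uniform rotations, and put $J=J_{1,Q_1}\circ\dots\circ J_{q,Q_q}$. Then
$$J\bar v=(v_{i_0},\,Q_1v_{i_1},\,Q_1Q_2v_{i_2},\,\dots,\,Q_1\cdots Q_qv_{i_q}).$$
For fixed $\bar v$, the last $q$ entries are independent and uniform. Rotation invariance therefore gives $\mathbb E_Q\,y(J\bar v)=\mathbb E\,y=0$.

Every rotation is a product of two half-turns. So $J=J^1\circ\dots\circ J^{2q}$, where each $J^s$ is an involution of the form $J_{j,h}$. Put $y_0=y$ and $y_s=y_{s-1}\circ J^s$. Telescoping gives
$$y=\mathbb E_Q\sum_{s=1}^{2q}\big(y_{s-1}-y_{s-1}\circ J^s\big).$$
The $s$th summand is bounded by $2$ and changes sign under $J^s$. By Minkowski's inequality, $(\mathbb E\,\Gamma^2)^{1/2}$ is at most $4q$ times the square root of the bound (7). Hence $\mathbb E\,\Gamma^2$ is negligible.

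**Step 5: Gradients.** Let the coordinate $\theta^{(a)}$ have variance $s_a^2$. Gaussian integration by parts, which the growth conditions justify, gives
$$\mathbb E(\partial_a\Gamma)^2=\mathbb E\Big[\Gamma\cdot\big(s_a^{-2}\,\theta^{(a)}\partial_a\Gamma-\partial_a^2\Gamma\big)\Big]\le K^{O(D)}\big(\mathbb E\,\Gamma^2\big)^{1/2}.$$
Summing over at most $S$ coordinates completes the proof. ∎

## B Training Scalar Networks

We prove Theorem 4. By (2),
$$\mathcal L=\mathcal L_\emptyset+\mathcal A-\mathcal G,\qquad \mathcal A(\theta)=\mathbb E_v\,\alpha(f_\theta)\ge0,\qquad \mathcal G(\theta)=\mathbb E_v[y\,g(f_\theta)] .$$
For each loss, $g(0)=0$ and $|g'|,|g''|\le2$. So $g\circ f$ is a scalar network of degree $O(D)$, and Theorem 3 applies to $\mathcal G$. It suffices to show that $\mathcal G(\theta_T)$ is negligible with the stated probability.

### B.1 Noisy Gradient Descent

For the sigmoid loss, $\mathcal A=0$. Let $\theta_t^0$ follow (GD) with the term $\nabla\mathcal L$ deleted. Its coordinates are independent centered Gaussians whose variances are constant on each $W_r$. Each variance satisfies
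$$s_0^2=1,\qquad s_{t+1}^2=(1-\eta_t\lambda)^2s_t^2+\eta_t^2\tau^2 .$$
Thus $s_t^2\le1+K^5$. Applying Cauchy–Schwarz to $1=(1-\eta_t\lambda)+\eta_t\lambda$ gives $s_{t+1}^{-2}\le s_t^{-2}+\lambda^2/\tau^2$, so also $s_t^{-2}\le1+K^5$. Theorem 3, with $K^3$ in place of $K$, therefore applies to $\theta^0_t$ for every $t\le T$.

Both trajectories are the same function of the initial point and the sequence of noisy gradients. Given the past, the next noisy gradient has law $\mathcal N(0,\tau^2I)$ in one process and $\mathcal N(-\nabla\mathcal G(\theta_t),\tau^2I)$ in the other. The chain rule for relative entropy gives
$$\mathrm{KL}\big(\operatorname{law}\theta_T^0\,\big\|\,\operatorname{law}\theta_T\big)\le\frac1{2\tau^2}\sum_{t<T}\mathbb E\|\nabla\mathcal G(\theta_t^0)\|^2 ,$$
which is negligible. By the inequalities of Pinsker and Chebyshev,
$$\Pr\big[|\mathcal G(\theta_T)|>\epsilon\big]\le\sqrt{\mathrm{KL}/2}+\epsilon^{-2}\,\mathbb E\,\mathcal G(\theta_T^0)^2 .$$
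Take $\epsilon$ to be the cube root of the negligible bound on $\mathbb E\,\mathcal G(\theta^0_T)^2$. This proves (a). ∎

### B.2 Langevin Training

We use the following standard facts (see Bogachev et al., 2015, Chapter 5). Suppose $U$ is $C^2$ and $\int(1+\|\nabla U\|)e^{-U}<\infty$. Then the diffusion $d\theta=-\nabla U\,dt+\sqrt2\,dB$ does not explode and leaves the measure $e^{-U}d\theta$ invariant. From any initial law, the probability of each Borel set converges to its normalized measure. These facts apply to $U=\|\theta\|^2/2+\beta\mathcal L$ and to $U=\|\theta\|^2/2+\beta\mathcal A$, because $\mathcal L$ and $\mathcal A$ are nonnegative with polynomially growing gradients.

Let $\theta^0_t$ follow (LD) with $\mathcal A$ in place of $\mathcal L$, from the same initial law. This process ignores the labels but need not be Gaussian. We first show that it is nonetheless dominated by $\gamma$.

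The finite measure $\pi=e^{-\beta\mathcal A}\gamma$ is invariant for $\theta^0$, and $\pi\le\gamma$. Let
$$\Omega=\{\theta:\beta\,\mathbb E_vf_\theta^2\le\log K\}.$$
On $\Omega$ we have $\beta\mathcal A\le\log K$, so the initial law restricted to $\Omega$ is at most $K^2\pi$. Markov kernels preserve inequalities between measures. Hence, for every time $t$ and Borel set $F$,
$$\Pr[\theta^0_0\in\Omega,\ \theta_t^0\in F]\le K^2\pi(F)\le K^2\gamma(F). \tag{8}$$

For a path, let $\zeta$ be the first time at which $\beta^2\int_0^t\|\nabla\mathcal G(\theta_s)\|^2ds$ reaches $\epsilon^2$. Define the event
$$\mathcal F=\{\theta_0\in\Omega,\ \ \zeta>T,\ \ |\mathcal G(\theta_T)|\le\epsilon\}.$$
By (8) and Markov's inequality, the path $\theta^0$ lies in $\mathcal F$ with probability at least $1-\delta-\Delta/\epsilon^2$, where $\Delta$ is any upper bound on
$$K^2\big(T\beta^2\,\mathbb E_\gamma\|\nabla\mathcal G\|^2+\mathbb E_\gamma\,\mathcal G^2\big).$$
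By Theorem 3 we may take $\Delta$ positive and negligible.

The true process has the additional drift $\beta\nabla\mathcal G$. Consider a third process, in which this drift is switched off at time $\zeta$. The squared norm of its additional drift integrates to at most $\epsilon^2$. Girsanov's theorem therefore applies, and it bounds the relative entropy of the path law of $\theta^0$ with respect to that of the third process by $\epsilon^2/4$. By Pinsker's inequality, these laws are within total variation $\epsilon$.

The third process agrees with the true one until $\zeta$, so both give $\mathcal F$ the same probability. Thus
$$\Pr\big[|\mathcal G(\theta_T)|\le\epsilon\big]\ge1-\delta-\Delta/\epsilon^2-\epsilon .$$
Taking $\epsilon=\Delta^{1/3}$ proves (b). ∎

## C Positive Results

We use the theorem of Hornik (1991) that tanh networks with one hidden layer are dense in $L^2(\mu)$ for every finite Borel measure $\mu$ on a Euclidean space. It follows that such networks achieve arbitrarily small loss whenever their input determines $y$. For the squared loss, approximate $y$. For the other two, which are Lipschitz in $f$, approximate a large multiple of $y$.

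### C.1 Proof of Theorem 1

The forward vectors telescope, so row $j$ of $\mathbf V$ is
$$\frac{X_{i_j}-X_{i_{j-1}}}{n}=\Big(1+\frac jq\Big)v_{i_j}-\Big(1+\frac{j-1}q\Big)v_{i_{j-1}} .$$
The joint law of $(\mathbf V,y)$ does not depend on $n$. Neither, then, does the smooth function $\mathcal L$.

Choose $\mathbf W_h$ to form all sums of consecutive rows of $\mathbf V$. The resulting norms determine the rescaled landmark distances, and hence $y$. For some width, the open set $\{\mathcal L<\varepsilon/2\}$ is therefore nonempty. Let $p_0>0$ be its $\gamma$-measure.

The probability measure proportional to $e^{-\beta\mathcal L}\gamma$ gives $\{\mathcal L\ge\varepsilon\}$ mass at most $e^{-\beta\varepsilon/2}/p_0$. Fix $\beta$ so that this is below $\varepsilon/3$. By the convergence recalled in Appendix B.2, there is a time $T$ at which (LD) satisfies $\Pr[\mathcal L(\theta_T)<\varepsilon]>1-\varepsilon/2$.

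The Euler scheme for (LD) with time step $s$ is (GD) with $\eta=\beta s$, $\lambda=1/\beta$ and $\tau=\beta^{-1}\sqrt{2/s}$. The drift is locally Lipschitz, the noise is additive and the solution does not explode. By Grönwall's inequality on a ball containing the path, the scheme converges almost surely on $[0,T]$ as $s\to0$. Since $\{\mathcal L<\varepsilon\}$ is open, a sufficiently small $s$ gives success probability at least $1-\varepsilon$. None of these choices depends on $n$. ∎

### C.2 Proof of Proposition 2

For $i<n$, let $F_i\in SO(3)$ be the Gram–Schmidt frame of $(v_i,v_{i+1})$, and let $F_n$ be that of $(v_n,v_{n-1})$. These frames exist almost surely, and the first column of $F_i$ is $v_i$. Each relative rotation $Q_i=F_i^\top F_{i+1}$ is a bounded invariant of at most three consecutive vectors. Set it to zero where it is undefined. For $i<j$,
$$v_i\cdot v_j=(Q_iQ_{i+1}\cdots Q_{j-1})_{11}.$$

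Let the maps $\phi_{1,i}$ write the $Q_i$ into disjoint coordinates, so that $p_1$ is their concatenation, and take $W_1=I$.

On a bounded set, the identity and the product of two numbers can each be approximated within $\epsilon'$ by $O(1)$ tanh units with weights polynomial in $1/\epsilon'$. To see this, use first and second finite differences of tanh, together with $4ab=(a+b)^2-(a-b)^2$. Balanced product trees then compute the landmark inner products with $O(\log n)$ layers and $O(n)$ units. Errors grow by a constant factor per layer, so $\epsilon'=n^{-O(1)}$ achieves any fixed final accuracy.

These inner products determine $y$, and their law does not depend on $n$. Append a fixed tanh network that has loss below $\varepsilon/2$ on the exact inner products. It is bounded and Lipschitz, so the full network has loss below $\varepsilon$ once $\epsilon'$ is small enough. The head is a dense network of polynomial size, polynomial weights and depth $O(\log n)$, and hence has degree $O(\log n)$. ∎
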